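# How Many Base Operators Does It Take to Close the Learning-Planning Loop?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

To plan in a Predictive State Representation with continuous observations, Boots, Siddiqi and Gordon replace its continuum of observable operators by finitely many kernel averages, called base operators. We determine how many base operators are needed, in the worst case, to preserve the optimal action values at every state to within $\varepsilon$. The dimension $n\ge2$, the discount factor and the number of actions (at least two) are fixed, and the operators are known exactly. Kernel averaging needs $\Theta(\varepsilon^{-(n^2-1)/2})$ operators, even with the best nonnegative weights. Selecting and reweighting individual operators needs only $\Theta(\varepsilon^{-2(n-1)/(n+2)})$ when the reward is known. With two actions, a selection that serves every bounded linear reward needs $\Theta(\varepsilon^{-4(n-1)/(2n+1)})$. No valid model on the same state space improves either of the last two rates by more than a logarithmic factor. The upper bounds are existence results, and they assume nothing about the dimension or smoothness of the observations.

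## 1. INTRODUCTION

An agent that plans under partial observability has to account for everything it might see next. *Predictive State Representations* (PSRs) [12] and *Transformed PSRs* (TPSRs) [19] summarize the past in a short vector, which they update with one matrix for each action-observation pair. A short state does not by itself make planning cheap. Every Bellman backup still sums over all observations, and for a camera this sum is a high-dimensional integral.

Boots, Siddiqi and Gordon [1] handle the integral with kernels. They learn one *base operator* for each of $K$ kernel centers and run point-based value iteration in the resulting model. Their robot has a 5-dimensional state, 768-dimensional observations and $K=500$. The method is justified by the consistency of kernel density estimation as $K\to\infty$. This leaves open how fast $K$ must grow, and whether kernel averages are a good choice of base operators.

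Several lines of work bear on these questions. Hoey and Poupart [6] partition observations without loss, but their partition changes with the belief and the value function. Kara, Bayraktar and Yüksel [8] bound the loss from a fixed quantizer under regularity assumptions on the sensor. For a single use of a channel with $n$ inputs, Kartowsky and Tal [9] show that merging the outputs into $K$ symbols loses mutual information at the optimal rate $K^{-2/(n-1)}$. Sparse sampling [10] and its particle versions [11] avoid any dependence on the size of the observation space, at a Monte Carlo cost of at least $\varepsilon^{-2}$ samples per backup. Sparsifiers for sums of norms [7, 18] also have size at least of order $\varepsilon^{-2}$.

The closest mathematical precedent concerns sums of absolute values of linear functions. Bourgain, Lindenstrauss and Milman [2], Matoušek [15] and Siegel [20] showed that the optimal $K$-term error for such sums on $\mathbb R^n$ is of order $K^{-(n+2)/(2(n-1))}$. The terms of a Bellman backup are more general convex functions, and they vary with the reward as well as the state.

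We obtain matching bounds for the planning problem. The table gives the worst-case number of base operators per action for value error $\varepsilon$, with the dimension, discount and number of actions fixed.

| Base operators | Reward | Number needed | Exponent at $n=5$ |
|---|---|---|---|
| Kernel averages | known, or all at once | $\Theta(\varepsilon^{-(n^2-1)/2})$ | $12$ |
| Reweighted subset | known | $\Theta(\varepsilon^{-2(n-1)/(n+2)})$ | $8/7$ |
| Reweighted subset | all at once, two actions | $\Theta(\varepsilon^{-4(n-1)/(2n+1)})$ | $16/11$ |

The first row limits what any tuning of the kernels in [1] can achieve, and the same obstruction can make the planned policy stall forever. The other rows show how far the method can be improved: they are optimal, up to a logarithm, among all valid models on the same state space. As a consequence we also determine, up to a logarithm, how many bits describe a near-optimal map from beliefs to actions when there are $n$ hidden states and at least four actions. To our knowledge none of these rates was previously known for planning.

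## 2. PREDICTIVE STATE REPRESENTATIONS

A *system* of dimension $n\ge2$ has $A\ge2$ actions and a compact convex state space $\Omega\subset\{b\in\mathbb R^n:b_\infty^{\mathsf T}b=1\}$ that spans $\mathbb R^n$. Each action $a$ has a $\sigma$-finite measure $\nu_a$ on a standard Borel space of observations, and a measurable family of operators $B_{ao}$. The operators map the cone generated by $\Omega$ into itself and satisfy
$$\int b_\infty^{\mathsf T}B_{ao}\,d\nu_a(o)=b_\infty^{\mathsf T}.$$
In state $b$, observation $o$ has density $b_\infty^{\mathsf T}B_{ao}b$ and leads to the normalization of $B_{ao}b$. When $\Omega$ is the probability simplex, this is a POMDP with $n$ hidden states whose observation may depend on both ends of a transition.

A reward $\eta=(\eta_a)$ is *admissible* if $|\eta_a^{\mathsf T}b|\le1$ on $\Omega$. Fix $\gamma\in(0,1)$ and put $H=1/(1-\gamma)$. We extend value functions to the cone by positive homogeneity, so that
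$$Q(b,a)=\eta_a^{\mathsf T}b+\gamma\int V(B_{ao}b)\,d\nu_a(o),\qquad V(b)=\max_aQ(b,a).\tag{1}$$
The return of a fixed history-dependent policy $\pi$ is bilinear in the reward and the initial state. Hence
$$V(b)=\sup_\pi\alpha_\pi(\eta)^{\mathsf T}b,\tag{2}$$
where $\alpha_\pi$ is linear in $\eta$, and $|\alpha_\pi(\eta)^{\mathsf T}b|\le H$ on $\Omega$ for admissible $\eta$.

Throughout, $D=n-1$. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $n$, $A$ and $\gamma$. Our lower bounds extend to more actions by duplicating an action.

### 2.1 Models with Finitely Many Base Operators

A *$K$-operator model* is a system on the same $\Omega$ with at most $K$ operators $\widehat B_{ak}$ per action, under counting measure. Two kinds are of special interest.

A *kernel model* has
$$\widehat B_{ak}=\int w_{ak}(o)B_{ao}\,d\nu_a(o),\qquad w_{ak}\ge0,\quad\sum_kw_{ak}=1.\tag{3}$$
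With infinite data and the correct rank, the estimator of [1, Equations 10c and 14] returns such a model, up to a change of basis. Its weights are normalized Gaussians. We allow arbitrary measurable weights, which also covers every quantizer.

A *subsampled model* is one in which each $\widehat B_{ak}$ is a nonnegative multiple of a single $B_{ao}$.

The *error* of a model for a given reward is $\sup_{b\in\Omega,a}|\widehat Q(b,a)-Q(b,a)|$, where $\widehat Q$ is the model's optimal action value. An agent that tracks the true state and acts greedily for $\widehat Q$ loses at most $2H$ times the error.

The error is governed by a single backup. Define the *residual*
$$\delta=\sup_{b\in\Omega,a}\Big|\sum_kV(\widehat B_{ak}b)-\int V(B_{ao}b)\,d\nu_a\Big|.$$
The difference $\widehat Q-Q$ is $\gamma$ times the expression inside the absolute value, plus $\gamma\sum_k(\widehat V-V)(\widehat B_{ak}b)$. The second term is at most $\gamma$ times the error in absolute value. Therefore
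$$\gamma\delta/2\le\text{error}\le H\delta.\tag{4}$$

### 2.2 Normalized Operators

Choose $n$ states whose determinant has maximal absolute value and take them as the standard basis. Such bases were used for PSR planning in [5]. By Cramer's rule we now have $e_i\in\Omega\subset[-1,1]^n$, and $b_\infty=\mathbf 1$.

Let $m(B)=\mathbf 1^{\mathsf T}B\mathbf 1$, which is positive for every nonzero cone-preserving $B$. Let $\mathcal U$ be the set of cone-preserving matrices with $m(U)=1$. It is a compact convex subset of an affine space of dimension $n^2-1$, and its members have entries in $[-1,1]$. For $U\in\mathcal U$ and $b\in\Omega$ we have $\mathbf 1^{\mathsf T}Ub\le1$, so $|\alpha_\pi(\eta)^{\mathsf T}Ub|\le H$ for admissible $\eta$.

Let $\mu_a$ be the law of $U_{ao}=B_{ao}/m(B_{ao})$ under the probability measure $m(B_{ao})\,d\nu_a/n$. By homogeneity,
$$\int V(B_{ao}b)\,d\nu_a=n\int V(Ub)\,d\mu_a(U).\tag{5}$$

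### 2.3 Tangent Planes

Call a function $g$ on a subset $X$ of the unit ball of $\mathbb R^d$ *regular* if at each $x\in X$ it has a subgradient $s(x)$ with $|s(x)|\le1$. Its height above the tangent plane at $\bar x$ satisfies
$$0\le g(x)-g(\bar x)-s(\bar x)\cdot(x-\bar x)\le(s(x)-s(\bar x))\cdot(x-\bar x).\tag{6}$$

We choose tangent points with the device behind Minty's parametrization [16] and Dudley's approximation of convex bodies [4]. An *$r$-net for $g$* is a maximal subset of $X$ whose images under $x\mapsto x+s(x)$ are pairwise at least $r$ apart. The images lie in a ball of radius 2, so the net has at most $\max(1,8/r)^d$ points.

Assign to each $x$ a net point $\bar x$ whose image is within $r$ of that of $x$. Whenever $u\cdot v\ge0$ we have $|u+v|^2\ge\max(|u|^2,4u\cdot v)$. Thus
$$|x-\bar x|\le r,\qquad(s(x)-s(\bar x))\cdot(x-\bar x)\le r^2/4.\tag{7}$$

## 3. PLANNING WITH KERNEL OPERATORS

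In this section $d=n^2-1$. Averaging operators can only lower a convex value function, so the errors of different kernels never cancel. We show that this forces the kernels to resolve all $d$ dimensions of $\mathcal U$.

### 3.1 A System That Needs Many Kernels

Let $\Omega$ be the simplex. The observation is a matrix $B$, the measure $\nu$ is the uniform probability on $[0,2/n]^{n\times n}$, and the operator of observation $B$ is $B$ itself. Each column sum has mean one, so this is a system. Two actions, $+$ and $-$, share these dynamics and have rewards $\pm\eta$, where $\eta=(e_1-e_2)/2$.

We first show that $V$ is strongly convex. Applying (1) twice gives
$$V(b)=\gamma\int|\eta^{\mathsf T}Bb|\,d\nu+\text{a convex function}.$$
The coordinates of $B^{\mathsf T}\eta$ are independent, with triangular densities centered at zero. Their joint law therefore dominates a multiple of the uniform law on a small centered ball, and so $V(b)-c|b|$ is convex.

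For $v\perp\mathbf 1$ and $b\in\Omega$ we have $(v\cdot b)^2\le|v|^2(|b|^2-1/n)$. The second derivative of $|b|$ along $v$ is consequently
$$\frac{|v|^2|b|^2-(v\cdot b)^2}{|b|^3}\ge\frac{|v|^2}{n}.$$
It follows that $V(b)-c|b|^2$ is convex on $\Omega$.

Next fix linearly independent states $t_1,\dots,t_n$ with $\eta^{\mathsf T}t_j>0$, and let $t_0$ be their average. Put
$$p_j(B)=\mathbf 1^{\mathsf T}Bt_j,\qquad y_j(B)=Bt_j/p_j(B),\qquad Y(B)=(y_0,\dots,y_n).$$
The point $Y$ lies in $\Omega^{n+1}$, which has dimension $d$.

Near an invertible matrix in the interior of the cube, the map $B\mapsto(p_0,Y)$ has a smooth inverse. Indeed, the equation $y_0=\sum_{j\ge1}\lambda_jy_j$ determines $\lambda$, and then $Bt_j=np_0\lambda_jy_j$ determines $B$. Hence there is a set $E$ of matrices on which every $p_j\ge c$, and such that the image of $\nu|_E$ under $Y$ dominates a multiple of Lebesgue measure on a $d$-dimensional ball.

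Now take any kernel model, with weights $w_k$ and nonzero operators $\widehat B_k$ for action $+$. The state $y_j(\widehat B_k)$ is the mean of $y_j(B)$ under the weight $w_kp_j\,d\nu$. Strong convexity gives
$$J_j:=\int V(Bt_j)\,d\nu-\sum_kV(\widehat B_kt_j)\ge c\sum_k\int w_kp_j\,|y_j(B)-y_j(\widehat B_k)|^2\,d\nu.$$
Summing over $j$,
$$\sum_{j=0}^nJ_j\ge c\int_E\min_k|Y(B)-Y(\widehat B_k)|^2\,d\nu\ge cK^{-2/d}.\tag{8}$$
The last step holds because $K$ balls of radius $cK^{-1/d}$ cover at most half of the fixed ball.

By Jensen's inequality the model's backup of $V$ is at most $V$, so $\widehat V\le V$ by monotonicity. Put $\varepsilon_K=c_0K^{-2/d}$ for a sufficiently small constant $c_0$. Then (8) shows that for some $j$,
$$\widehat Q(t_j,+)\le Q(t_j,+)-\gamma J_j\le V(t_j)-2\varepsilon_K,\tag{9}$$
whereas $Q(t_j,+)=V(t_j)$.

### 3.2 Closing the Loop

The error in (9) can change what the agent does. We may assume that $c_0\le1/2$ and $c_0<2\min_i\eta^{\mathsf T}t_i$. By (2), for each $i=0,\dots,n$ there is a linear function $\alpha_i^{\mathsf T}b$ that supports $V$ at $t_i$ and is bounded in absolute value by $H/2$ on $\Omega$.

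Add $n+1$ *waiting* actions. Action $i$ has a single observation, the identity operator, and the admissible reward $(1-\gamma)(\alpha_i^{\mathsf T}b-\varepsilon_K)$. The old $V$ still solves (1), so the optimal value is unchanged and the proof of (9) still applies.

Every kernel model represents waiting exactly, so $\widehat V(t_j)\ge V(t_j)-\varepsilon_K$. At the state $t_j$ of (9), action $+$ has a smaller model value than this. So does action $-$, because
$$\widehat Q(t_j,-)\le Q(t_j,-)=V(t_j)-2\eta^{\mathsf T}t_j.$$
The greedy agent therefore waits. Its state does not change, so it waits forever and earns at most $V(t_j)-\varepsilon_K$.

### 3.3 Weights That Attain the Bound

Let $\mu$ be a probability measure on a compact convex subset $X$ of the unit ball of $\mathbb R^d$, and let $\mathcal F$ be a finite set of regular functions on $X$. For a probability measure $\rho$ on $X$, write
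$$\operatorname{gap}(f,\rho)=\int f\,d\rho-f\Big(\int x\,d\rho\Big)\in[0,2].$$
We decompose $\mu=\frac1K\sum_{k=1}^K\rho_k$ one piece at a time, using iterative reweighting as in the construction of partition trees [14].

Suppose $j$ pieces remain to be chosen, so that the unused part of $\mu$ has mass $j/K$. Give each $f$ the weight $\exp(\frac12\sum_k\operatorname{gap}(f,\rho_k))$, where the sum is over the pieces already chosen. Let $g$ be the weighted average of $\mathcal F$.

An $8j^{-1/d}$-net for $g$ has at most $j$ points. By (6) and (7), $X$ is covered by at most $j$ closed sets, on each of which $g$ is within $16j^{-2/d}$ of a tangent plane. One of these sets has unused mass at least $1/K$. Take the normalized restriction of the unused measure to that set as the next piece $\rho$. Then $\rho/K$ is dominated by the unused measure, and $\operatorname{gap}(g,\rho)\le16j^{-2/d}$.

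Since $e^{u/2}\le1+u$ on $[0,2]$, this step multiplies the total weight by at most $1+16j^{-2/d}$. As $d\ge3$, we have $\sum_{j\le K}j^{-2/d}\le3K^{1-2/d}$. Every $f\in\mathcal F$ therefore ends with
$$\frac1K\sum_k\operatorname{gap}(f,\rho_k)\le96K^{-2/d}+\frac{2\ln|\mathcal F|}{K}.\tag{10}$$

We apply this to $\mu_a$. After rescaling the domain and range by constants, the functions $U\mapsto V(Ub)$ are regular, by (2). They are also Lipschitz in the bounded parameters $(b,\eta)$. A subfamily $\mathcal F$ with $\ln|\mathcal F|\le C\ln(2K)$ thus approximates all of them uniformly to within $1/K$.

The weights $w_{ak}(o)=K^{-1}(d\rho_k/d\mu_a)(U_{ao})$ give $\widehat B_{ak}=(n/K)\int U\,d\rho_k$. (Where $B_{ao}=0$ the weights are irrelevant.) By (5) and (10), the residual is at most $CK^{-2/d}$. Together with (4), this completes the proof of the following.

**Theorem 1.** *Let $K\ge1$.*

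*(a) Every system has a $K$-operator kernel model whose error is at most $CK^{-2/(n^2-1)}$ for all admissible rewards simultaneously.*

*(b) For one two-action system and one admissible reward, both independent of $K$, every $K$-operator kernel model has error at least $cK^{-2/(n^2-1)}$.*

*(c) For a system with $n+3$ actions and an admissible reward depending on $K$, every greedy policy of every $K$-operator kernel model loses at least $cK^{-2/(n^2-1)}$ from one of $n+1$ fixed initial states.*

## 4. PLANNING WITH SUBSAMPLED OPERATORS

A subsampled model makes errors of both signs, and we can arrange for them to cancel. Our argument follows the repeated thinning and chaining of Matoušek [15] and Siegel [20]. Their nets count hyperplane crossings. The nets of Section 2.3 apply to arbitrary convex terms.

We use the partial coloring lemma of Lovett and Meka [13, Theorem 4]. *If vectors $v_l\in\mathbb R^N$ and thresholds $\theta_l\ge0$ satisfy $\sum_l e^{-\theta_l^2/16}\le N/16$, then some $\chi\in[-1,1]^N$ has at least $N/2$ coordinates equal to $\pm1$ and satisfies $|\chi\cdot v_l|\le\theta_l|v_l|$ for every $l$.* Their statement has finitely many vectors and coordinates arbitrarily close to $\pm1$. Compactness gives this form, for countably many vectors.

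### 4.1 Thinning an Average of Convex Functions

In this subsection $C$ is absolute. Let $\mu$ be a probability measure on $M$ points $U_i\in\mathcal U$. Suppose we have $F$ domains $X$, each in the unit ball of $\mathbb R^d$, and on each domain a regular function $g_i$ for every $i$. Assume that
$$M>K\ge128\max\{F(d+1),n^2\}.\tag{11}$$

Let $I$ index the $\lceil M/2\rceil$ lightest atoms, each of which has mass $\mu_i\le2/M$. Put
$$h=\Big(\frac{M}{128F(d+1)}\Big)^{1/d}\ge1,\qquad r_j=\frac{8}{2^jh}\quad(j\ge0).$$
On each domain take an $r_j$-net for $\sum_{i\in I}\mu_ig_i$, using the subgradient $\sum_{i\in I}\mu_is_i$. This net has at most $(2^jh)^d$ points. Let $x_j$ be the net point assigned to $x$, and define vectors in $\mathbb R^I$ by
$$G(x)_i=\mu_ig_i(x),\qquad T_j(x)_i=\mu_i\big[g_i(x_j)+s_i(x_j)\cdot(x-x_j)\big].$$
By (6) and (7), the coordinates of $G(x)-T_j(x)$ lie in $[0,4r_j/M]$ and sum to at most $r_j^2/4$. Hence
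$$|G(x)-T_j(x)|\le r_j^{3/2}M^{-1/2}.\tag{12}$$

We impose three groups of constraints on a partial coloring $\chi\in\mathbb R^I$.

1. We require $\sum_{i\in I}\chi_i\mu_iU_i=0$. These are $n^2\le M/128$ constraints with threshold zero. They imply $\sum_i\chi_i\mu_i=0$, since $m(U_i)=1$.

2. We require $\chi\cdot T_0(x)=0$ for all $x$. For a fixed $x_0$, the vector $T_0(x)$ is affine in $x$ and so lies in a subspace of dimension at most $d+1$. This takes at most $F(d+1)h^d=M/128$ constraints with threshold zero.

3. For a fixed pair $(x_j,x_{j+1})$, the vector $T_{j+1}(x)-T_j(x)$ also lies in a subspace of dimension at most $d+1$. In each such subspace we take a $\frac12$-net of the unit sphere, of size at most $5^{d+1}$. We give its members the threshold $\theta_j=4\sqrt{d\ln(400\cdot4^j)}$.

To count the third group, observe that the image of $x_j$ is within $3r_j/2$ of the image of $x_{j+1}$. By separation, each $x_{j+1}$ is paired with at most $4^d$ points $x_j$. Level $j$ therefore has at most $F(200\cdot2^jh)^d$ constraints. Their contribution to $\sum_le^{-\theta_l^2/16}$, over all levels, is at most
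$$\frac M{128}\sum_{j\ge0}2^{-(j+1)d}\le\frac M{128}.$$

The three groups together contribute at most $3M/128\le|I|/16$, so $\chi$ exists. Every vector $v$ in a subspace of level $j$ satisfies $|\chi\cdot v|\le2\theta_j|v|$. Telescoping and using (12),
$$|\chi\cdot G(x)|\le\sum_{j\ge0}4\theta_jr_j^{3/2}M^{-1/2}\le C\sqrt d\,F^{3/(2d)}M^{-1/2-3/(2d)}.$$

After replacing $\chi$ by $-\chi$ if necessary, at least $M/8$ of its coordinates equal $-1$. Replace $\mu_i$ by $(1+\chi_i)\mu_i$ for $i\in I$. The result is a probability measure with the same mean and at most $7M/8$ atoms.

We repeat this step until at most $K$ atoms remain. The errors are dominated by a geometric series, so the final measure $\mu'$ has the same mean as $\mu$ and satisfies, on every domain,
$$\sup_x\Big|\sum_i(\mu_i'-\mu_i)g_i(x)\Big|\le C\sqrt d\,F^{3/(2d)}K^{-1/2-3/(2d)}.\tag{13}$$

### 4.2 A Known Reward

We first make $\mu_a$ finitely supported. Partition $\mathcal U$ into finitely many Borel sets of small diameter. The mean of a bounded random vector is a finite convex combination of its values. Within each set we can therefore replace $\mu_a$ by finitely many of the $U_{ao}$, keeping the mass and the mean. This changes (5) by an arbitrarily small amount, uniformly over states and admissible rewards.

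Thinning now produces a measure $\sum_k\mu_k'\delta_{U_k}$ with the same mean as $\mu_a$. The operators $\widehat B_{ak}=n\mu_k'U_k$ sum to $\bar B_a:=\int B_{ao}\,d\nu_a$, so they form a subsampled model.

It remains to choose the functions $g_i$. By John's theorem the affine hull of $\Omega$ has coordinates $x\in\mathbb R^D$, with origin in $\Omega$, in which $\Omega-\Omega$ lies between the centered balls of radii $D^{-1/2}$ and $1$. An affine function bounded in absolute value by $H$ on $\Omega$ then has gradient of norm at most $2H\sqrt D$. By (2), the functions
$$g_i(x)=\frac{V(U_ib(x))}{2H\sqrt D}$$
are regular. Equations (13), (5) and (4), with $d=D$ and $F=1$, bound the error by an absolute constant times $n^2H^2K^{-1/2-3/(2D)}$.

### 4.3 All Rewards at Once

In [1] the model is learned before the reward is specified. To cover this order of events, we treat the reward as a further argument of $g_i$, and write $V_\eta$ for the optimal value.

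Reward shaping [17] removes $n$ of the new parameters. Let $\phi=\eta_1+\gamma\bar B_1^{\mathsf T}\phi$ be the value vector of always taking action 1, and set
$$\eta_a'=\eta_a-\phi+\gamma\bar B_a^{\mathsf T}\phi.$$
Then $\eta_1'=0$, the entries of $\eta'$ are at most $3H$ in absolute value, and (1) gives $V_\eta(b)=V_{\eta'}(b)+\phi^{\mathsf T}b$. Thinning preserves $\bar B_a$, so $\eta$ and $\eta'$ have the same residual.

The residual is positively homogeneous in the reward. We may therefore restrict $\eta'$ to the $F=2(A-1)n$ facets of the cube $[-1,1]^{(A-1)n}$, at the cost of a factor $3H$. The product of $\Omega$ with one facet has dimension $d=An-2$.

On this product, $(b,\eta')\mapsto V_{\eta'}(U_ib)$ is a supremum of bilinear forms with bounded coefficients. Adding $C(|b|^2+|\eta'|^2)$ makes every one of these forms convex. After a constant rescaling of domain and range, the supremum is regular. The added term does not depend on $i$, so it cancels in (13). We have proved the following.

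**Theorem 2.** *Consider any system.*

*(a) For every admissible reward and every $K\ge128n^2$, some $K$-operator subsampled model has error at most $Cn^2H^2K^{-(n+2)/(2(n-1))}$, where $C$ is absolute.*

*(b) For every $K\ge256A^2n^2$, some $K$-operator subsampled model has error at most $C(n,A,\gamma)K^{-(An+1)/(2(An-2))}$ for all admissible rewards simultaneously.*

## 5. LIMITS OF FURTHER IMPROVEMENT

We now show that Theorem 2(a) has the right exponent, and that Theorem 2(b) does when $A=2$. A single construction handles both cases. We take $d=D$ for a known reward and $d=2D$ for all rewards. The construction encodes many independent signs in nearly orthogonal ridge functions, an idea used for neural networks by Siegel and Xu [21].

### 5.1 Ridge Functions

For a vector $z$, write $z'$ for all its coordinates but the last. Fix a smooth probability density $\beta$ with compact support in $(-1,1)^{d-1}$, taking $\beta=1$ when $d=1$, and put
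$$\langle f,g\rangle=\int_{[-1,1]^d}\beta(z')f(z)g(z)\,dz.$$
Fix a nonzero function $\kappa$ that is the $(d+3)$-th derivative of a smooth function supported in $[-1,1]$.

Let $L\ge4$ and $R\ge8dL$. Until we fix $L$ in Section 5.3, constants do not depend on it. Define
$$P=\frac LR\mathbb Z^d\cap\Big[\frac1{4d},\frac1{2d}\Big]^d,\qquad u_p(z)=z_d-p\cdot(z',1),\qquad\psi_p=\kappa(Ru_p),$$
and put $M=|P|\asymp(R/L)^d$. For each $z'\in[-1,1]^{d-1}$, the support of $\psi_p$ in $z_d$ lies inside $[-1,1]$. Thus $\psi_p$ is orthogonal to every bounded measurable function that is affine in $z_d$.

For $p,q\in P$ and $|\tau|\le1$, put $w=R(p-q)\in L\mathbb Z^d$. Integrating in $z_d$ gives
$$\langle\psi_p,\psi_q\rangle=\frac1R\int\beta(z')\,\varphi_1(w\cdot(z',1))\,dz',$$
$$\langle\psi_p,|u_q-\tau/R|\rangle=\frac1{R^2}\int\beta(z')\,\varphi_2(w\cdot(z',1))\,dz',$$
where $\varphi_1(h)=\int\kappa(t)\kappa(t+h)\,dt$ and $\varphi_2(h)=\int\kappa(t)|t+h-\tau|\,dt$. Both $\varphi_1$ and $\varphi_2$ are $(d+1)$-th derivatives of smooth functions supported in $[-2,2]$, with bounds uniform in $\tau$.

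Suppose $w\ne0$. If $|w'|_1<|w_d|-2$, both integrands vanish. Otherwise some coordinate of $w'$ has size at least $c|w|$. Integrating by parts $d+1$ times in that coordinate bounds both integrals by $C|w|^{-d-1}$. Summing over the lattice, we obtain
$$\langle\psi_q,\psi_q\rangle=\frac{\|\kappa\|_2^2}R,\qquad\sum_{p\ne q}|\langle\psi_p,\psi_q\rangle|\le\frac{C}{L^{d+1}R},\tag{14a}$$
$$\sum_{p\ne q}\big|\langle\psi_p,|u_q-\tau/R|\rangle\big|\le\frac C{L^{d+1}R^2}.\tag{14b}$$

We take $L$ large enough that the off-diagonal sum in (14a) is at most half the diagonal entry. The Gram matrix of the $\psi_p$ then has all its eigenvalues in $[c/R,C/R]$.

### 5.2 The Systems

Identify the probability simplex affinely with a fixed simplex $\Sigma\subset\mathbb R^D$ that contains $[-6,6]^D$. Affine maps from $\Sigma$ to itself correspond to column-stochastic matrices. Let $Z=[-2,2]^{D-1}\times[2,6]$.

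When $d=2D$, write $z=(x',y,x_D)$, where $x$ is the state and $y\in[-1,1]^D$ selects the reward. Split $p=(s,v,t)\in\mathbb R^{D-1}\times\mathbb R^D\times\mathbb R$ accordingly. When $d=D$, write $z=x$ and $p=(s,t)$, and set $y=0$ and $v=\mathbf 1$. In both cases define
$$\eta_y(x)=\rho\big[x_D-4-\zeta\,y\cdot(x',1)\big],$$
$$T_{p\tau}(x)=\Big(\frac{v'}{v_D},\ 4+\frac\zeta{v_D}\big(x_D-s\cdot x'-t-\tau/R\big)\Big),\qquad|\tau|\le1.$$
Choose the constant $\zeta>0$ so that every $T_{p\tau}$ maps $\Sigma$ into $Z$. Then choose $\rho>0$ so that $|\eta_y|\le1$ on $\Sigma$. Substitution gives
$$\eta_y(T_{p\tau}x)=\frac{\rho\zeta}{v_D}\big(u_p(z)-\tau/R\big).\tag{15}$$
For $x\in Z$ we have $u_p(z)\ge1$, so this quantity is positive there.

Each sign vector $\sigma\in\{\pm1\}^P$ defines a *sensor* with two kinds of observations.

- With probability $1/2$, it reveals the hidden state $j$ and a uniformly random belief $\xi$, from which the next hidden state is drawn. The operator is $\xi e_j^{\mathsf T}$.
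- With probability $1/2$, it draws $p$ with probability proportional to $v_D$, and then $\tau\in[-1,1]$ with density proportional to $(\sigma_p\kappa''(\tau))_+$. It reveals $(p,\tau)$, and the operator is $T_{p\tau}$.

Observations of the first kind make every belief reachable and distinct beliefs distinguishable, so the predictive dimension is exactly $n$. Their contribution to any backup is affine in $x$.

System $\sigma$ has two actions, which both use this sensor and have rewards $\pm\eta_y$. Let $F_\sigma(z)$ be the integral of $|\eta_y(T_{p\tau}x)|$ over observations of the second kind. By (15),
$$F_\sigma(z)=\theta\sum_p\int(\sigma_p\kappa''(\tau))_+\,|u_p(z)-\tau/R|\,d\tau,\qquad\theta\asymp1/M.$$
The factor $\theta$ does not depend on $\sigma$, because $\int\kappa''=0$. Since $\int\kappa''(\tau)|u-\tau/R|\,d\tau=2\kappa(Ru)/R$, we have
$$F_\sigma=F_0+\lambda f_\sigma,\qquad f_\sigma=\sum_p\sigma_p\psi_p,\qquad\lambda=\frac\theta R\asymp\frac1{MR},\tag{16}$$
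with $F_0$ independent of $\sigma$.

For a fixed $y$, the function $W=V-|\eta_y|$ satisfies
$$W(x)=\text{affine}(x)+\gamma F_\sigma(z)+\gamma\int W(T_{p\tau}x)\,d\nu(p,\tau).\tag{17}$$
On $Z$ the function $F_\sigma$ is affine in $x$, by the positivity in (15). Restricted to $Z$, the right side of (17) is therefore a contraction that preserves affine functions. Its fixed point $W$ is affine on $Z$. Every $T_{p\tau}$ maps into $Z$, so on all of $\Sigma$,
$$\int V(B_ox)\,d\nu(o)=F_\sigma(z)+\text{affine}(x).\tag{18}$$
The affine term may depend on $y$ and $\sigma$. It is orthogonal to every $\psi_p$ regardless.

### 5.3 Counting Operators

Suppose that systems $\sigma=\mathbf 1$ and $\sigma=-\mathbf 1$ both have subsampled models with $K\le M/4$ and error at most $\varepsilon$ for every $y$ under consideration. Consider the base operators of action $+$.

A base operator of the first kind contributes an affine function to the backup of $V$. One of the second kind contributes a multiple of $|u_q-\tau/R|$ plus an affine function. The multipliers of the stochastic matrices $T_{q\tau}$ in a model sum to at most one. Subtracting the two backups and using (4), (16) and (18), we get
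$$2\lambda\sum_p\psi_p=\sum_{k\le2K}c_k|u_{q_k}-\tau_k/R|+\text{affine}(x)+E,\tag{19}$$
where $\sum_k|c_k|\le C$ and $|E|\le4\varepsilon/\gamma$.

At least half of the points of $P$ differ from every $q_k$. Take the inner product of (19) with the sum of their $\psi_p$.

- By (14a), the left side gives at least $c\lambda M/R\ge cR^{-2}$.
- By (14b), the absolute values contribute at most $CL^{-d-1}R^{-2}$.
- By the Cauchy–Schwarz inequality, $E$ contributes at most $C\varepsilon\sqrt{M/R}$.

We now fix $L$ so that the second quantity is at most half the first. It follows that $\varepsilon\ge cR^{-(d+3)/2}$. Given a small $\varepsilon$, choose
$$R=c_1\varepsilon^{-2/(d+3)},\qquad\text{so that}\qquad M\asymp\varepsilon^{-2d/(d+3)},\tag{20}$$
with $c_1$ small enough to violate this inequality. Then one of the two systems needs more than $M/4$ subsampled operators.

For arbitrary models we use a counting argument. The Gilbert–Varshamov bound gives $e^{cM}$ sign vectors that differ pairwise in at least $M/4$ places. For two of them, (16) and (18) show that the functions $Q(\cdot,+)$ differ by $\gamma\lambda(f_\sigma-f_{\tilde\sigma})$ plus an orthogonal term. Their uniform distance over $z\in[-1,1]^d$ is therefore at least
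$$c\lambda\sqrt{M/R}\ge cR^{-(d+3)/2}>3\varepsilon,$$
after decreasing $c_1$ if necessary.

A two-action $K$-operator model on the simplex is specified by $2Kn^2$ numbers in $[0,1]$. Its value function is $H$-Lipschitz in the $\ell_1$ norm. By (4), two such models whose entries differ by at most $\varepsilon/(nKH^2)$ have action values within $\varepsilon$ for every admissible reward.

Divide the parameter cube into cells of that side length. The models in one cell can be accurate for at most one of our $e^{cM}$ systems. If every system has an accurate model, it follows that $K\log(CK/\varepsilon)\ge cM$. Either $K\ge M$, or the logarithm is at most $C\log(1/\varepsilon)$. This proves the following.

**Theorem 3.** *Let $\varepsilon$ be sufficiently small in terms of $n$ and $\gamma$. Put $\alpha=2(n-1)/(n+2)$ if the error must be at most $\varepsilon$ for one specified admissible reward. Put $\alpha=4(n-1)/(2n+1)$ if it must be at most $\varepsilon$ for all admissible rewards. In each case there are two-action instances on the $n$-state simplex, depending on $\varepsilon$, such that:*

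*(a) on one instance, every subsampled model with this accuracy has $K\ge c\varepsilon^{-\alpha}$;*

*(b) on one instance, every model on the same simplex with this accuracy has $K\ge c\varepsilon^{-\alpha}/\log(1/\varepsilon)$.*

### 5.4 Counting Policies

A good policy might conceivably be much simpler than an accurate value function. To examine this, call a list of measurable maps from the simplex to distributions over actions *$\varepsilon$-sufficient* if it has the following property: for every system on the simplex and every admissible reward, some member of the list is $\varepsilon$-optimal from every initial belief. The policy is given the current belief, so we do not count the cost of describing the filter. Let $N(\varepsilon)$ be the smallest size of such a list.

For an upper bound, apply Theorem 2(a) with error $\varepsilon/(4H)$. Divide the models and rewards into cells of side $c\varepsilon/K$, as in Section 5.3. From each cell that contains a valid model with an admissible reward, choose one and list its greedy policy. This gives $\log N(\varepsilon)\le CK\log(CK/\varepsilon)$, with $K\le C\varepsilon^{-2(n-1)/(n+2)}$.

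For a lower bound, take $d=D$ and give the agent four actions. It chooses a reward sign, and it chooses between sensors $\sigma$ and $-\sigma$. Equation (17) acquires a maximum over the two sensors.

The sensors have the same mean map, because $\int\kappa''=\int\tau\kappa''=0$. Also $F_\sigma=F_{-\sigma}$ on $Z$. The two branches of the maximum thus agree on $Z$ for affine $W$, and so the fixed point is again affine there. It follows that, for either reward sign, the action values of the two sensors differ by exactly $2\gamma\lambda f_\sigma(x)$.

For a given policy, let $h(x)\in[-1,1]$ be the probability of the first sensor minus that of the second. The loss from state $x$ is at least $\gamma\lambda(|f_\sigma(x)|-h(x)f_\sigma(x))$. An $\varepsilon$-optimal policy must therefore satisfy
$$\langle h,f_\sigma\rangle\ge\langle1,|f_\sigma|\rangle-\frac{2\varepsilon}{\gamma\lambda}.\tag{21}$$

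Put $S=\sqrt{M/R}$. For each $x$ and $p'$, at most one value of $p_d$ gives $\psi_p(x)\ne0$. Hence $\sum_p\psi_p^2\le CS^2$ everywhere, while $\langle1,\sum_p\psi_p^2\rangle\ge cS^2$. For uniformly random $\sigma$, Khintchine's inequality gives
$$\mathbb E\langle1,|f_\sigma|\rangle\ge c\Big\langle1,\Big(\sum_p\psi_p^2\Big)^{1/2}\Big\rangle\ge cS.$$
The Gram bound gives $\langle1,|f_\sigma|\rangle\le CS$ for every $\sigma$. A constant fraction of the sign vectors therefore have $\langle1,|f_\sigma|\rangle\ge c_2S$.

Since $\lambda S\asymp R^{-(d+3)/2}$, we can take $c_1$ in (20) so small that, for these sign vectors, (21) requires $\langle h,f_\sigma\rangle\ge c_2S/2$. On the other hand, the Gram bound gives $\sum_p\langle h,\psi_p\rangle^2\le C/R$. By Hoeffding's inequality, a fixed $h$ meets the requirement for at most a fraction $e^{-cS^2R}=e^{-cM}$ of all sign vectors. Thus $\log N(\varepsilon)\ge cM$ for small $\varepsilon$.

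**Theorem 4.** *For fixed $n\ge2$, $A\ge4$ and $\gamma\in(0,1)$, and all sufficiently small $\varepsilon$,*
$$c\,\varepsilon^{-2(n-1)/(n+2)}\le\log N(\varepsilon)\le C\,\varepsilon^{-2(n-1)/(n+2)}\log(1/\varepsilon).$$

For comparison, a general bounded Lipschitz convex function on the simplex takes order $\varepsilon^{-(n-1)/2}$ bits to describe [3]. The exponent in Theorem 4 stays below 2 in every dimension.

## 6. CONCLUSIONS

We have determined the worst-case number of base operators needed to plan accurately in a TPSR of fixed dimension with a known reward. For kernel averages the exponent grows quadratically with the dimension, whatever weights are used. For reweighted subsets of the operators it is below 2, and it is optimal among all valid models on the same state space. An exponent below 2 remains possible when the reward is chosen after the model, and for two actions we have found its exact value.

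These results concern what a model can represent. The subsets of Section 4 are chosen using the exact operators and optimal value functions, and we have not given an efficient way to find them from data. The exact exponent for all rewards with three or more actions also remains open. Theorems 2 and 3 place it between $4(n-1)/(2n+1)$ and $2(An-2)/(An+1)$.
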